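# Operator-Theoretic Limits of Federated Inference: Local Data Replace Communication Only Logarithmically

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Some gradient-free federated methods avoid communication during training. A query is broadcast, each client returns a few scalars, and the server combines them. Such summaries have been proposed as sufficient for an $O(1/\sqrt N)$ error under arbitrary client heterogeneity.

**Objectives:** Determine the best dimension-free risk of federated kernel prediction when each client holds $N$ samples and $b$ bits are exchanged for a query.

**Methods:** We construct client distributions on a randomly pruned tree and show that the conditional expectation operator between two clients suppresses functions of high degree. A polynomial approximation argument converts this property into a communication lower bound.

**Results:** Every protocol has squared risk $\Omega(b^{-3}\log^{-6}N)$. This holds for two clients, noise-free labels, any number of rounds and any aggregation rule. With complementary upper bounds, the two-client minimax risk is $(b\log N)^{-\Theta(1)}$ for $\log\log N\lesssim b\le N$. For $Q$ clients whose summaries depend only on their local kernel matrices and labels, the minimax risk is $\Theta(\log Q/\log N)$. A space folding rule with two scalars per client attains it.

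**Conclusions:** Scalar summaries permit distribution-free learning, but only at a logarithmic rate. A polynomial rate requires polynomially many bits, even to predict a single label.

## 1 Introduction

Federated learning is usually organized around the training of a shared model. Kumar et al. [1] advocate a different architecture, in which every client keeps its own kernel machine. When a query arrives, each client reports a *space folding measure*, a scalar describing how far the query lies from its data, and the smallest report determines the prediction. Training needs no messages, and aggregation is simple enough for homomorphic encryption.

Since the clients know the query, they need not describe an entire predictor. It is therefore plausible that a few scalars can replace the pooling of data. This paper determines to what extent they can.

### 1.1 Requirements

We isolate four requirements of this architecture.

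- **R1 (Arbitrary Heterogeneity):** The clients' input distributions need not be related.
- **R2 (Polynomial Rate):** The risk is $N^{-\Omega(1)}$, independently of the dimension.
- **R3 (Local Training):** No messages are exchanged before the query arrives.
- **R4 (Scalar Summaries):** A query uses $N^{o(1)}$ bits or exact comparisons of real numbers.

**Problem Setting and Scope.** The feature map is fixed and bounded, and all clients share one regression function in the unit ball of its reproducing kernel Hilbert space (RKHS). For a fixed number of clients, pooling then gives risk $O(1/\sqrt N)$. We impose no privacy or computational constraints, so the lower bounds persist when these are added.

### 1.2 State of the Art

#### 1.2.1 Aggregation at Query Time

Predd, Kulkarni and Poor [2] study broadcast queries answered by very short messages, and prove consistency for identically distributed data. Committee machines [3], divide-and-conquer ridge regression [4] and distributed Gaussian processes [5] combine local kernel predictions. Rate guarantees for such methods use random or spatially structured partitions. Distribution-free $O(1/\sqrt N)$ bounds for space folding are stated in [1]; we discuss them in Remark 3.

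#### 1.2.2 Communication Cost of Learning

Arbitrarily partitioned data are treated in [6, 7, 8]. There the parties must output a hypothesis or decide whether a sample is realizable. Dagan and Feldman [9] prove exponential sample lower bounds for large-margin classification by non-interactive protocols in which each user holds one example.

#### 1.2.3 Trading Samples for Communication

Lower bounds for sparse estimation [10] and two-party closeness testing [11] exploit sampling noise. They weaken polynomially as $N$ grows and become trivial once $N$ is large compared with the dimension or alphabet size.

### 1.3 Research Gap

These results do not decide whether R1–R4 are compatible. By Theorem 1 below, $O(\log(1/\epsilon))$ bits per client suffice for risk $\epsilon$ when the data are plentiful enough. A strong lower bound must therefore depend on $N$. To exclude R2, it must also survive when $N$ exceeds every polynomial in $1/\epsilon$, where sampling noise is far smaller than the signal. We know of no earlier bound of this kind for interactive prediction.

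### 1.4 Contributions

**A Lower Bound for Every Protocol.** Our main result, Theorem 4, shows that every $b$-bit protocol misclassifies some client's query with probability at least $0.45$, on data separable with margin $\gamma\asymp(b^3\log^6N)^{-1/2}$. Hence R1–R4 are incompatible. The result extends to exact real comparisons and to dimension $O(b^3\log^7N)$ (Propositions 1 and 2).

**The Exact Rate of Local Kernel Machines.** A space folding rule has risk $O(\log Q/\log N)$ (Theorem 1). No aggregation of local kernel matrices and labels does better, even with unlimited communication (Theorem 2).

**The Exchange Rate between Data and Communication.** Up to the value of the exponent, the two-client minimax risk depends on $b$ and $N$ through $b\log N$ (Theorem 5).

### 1.5 The Proposed Framework

**Steps 1–2. Kernel Protocols.** We analyze space folding at a random rank and prove its optimality by a symmetry argument.

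**Step 3. Hard Instances.** One feature of the query separates the clients. It is hidden among many features whose frequencies drift along a tree. One client lacks a random set of branches, so the clients measure slightly different frequencies for the other features as well.

**Step 4. Smoothing.** We prove that this discrepancy cannot be removed cheaply.

**Steps 5–6. Lower Bound and Consequences.** A short protocol barely reacts when many more features are made to disagree. It cannot, however, correlate with the directions of all these disagreements. It therefore cannot correlate with the original one.

### 1.6 Novelty

The pruned tree and its smoothing theorem are the main new ingredients. Hiding one large discrepancy among many small ones is the idea of the gap-$\ell_\infty$ problem [12]. There the small discrepancies are independent. Here they all arise from one pruning pattern, which a client can learn and try to communicate.

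Polynomial approximation of acceptance probabilities follows Razborov [13]. The use of small coefficients to sharpen Markov's inequality appears in [14, 15], and the tensorization follows Witsenhausen [16]. Step 1 builds on subspace classifiers [17]. The shift in Step 2 resembles entanglement embezzlement [18]. The sketching protocol in Step 6 is compressed least squares [19].

### 1.7 Organization

Section 2 defines the model, Section 3 develops the results, and Section 4 concludes. Deferred proofs are in Appendices A–E.

## 2 Mathematical Prerequisites

### 2.1 Notations

There are $Q\ge2$ clients with $N\ge2$ samples each. The letters $c,C$ denote positive absolute constants whose values may change. For strings, $v\preceq\omega$ means that $v$ is a nonempty prefix of $\omega$. For operators, $\preceq$ is the positive semidefinite order. We set $\operatorname{sign}(0)=1$.

### 2.2 Statistically Heterogeneous Data Setting

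We identify an input with its feature vector. An *instance* consists of $w\in\mathbb R^d$ with $\|w\|\le1$ and distributions $\mathbb P_1,\dots,\mathbb P_Q$, each satisfying
$$\|x\|\le1,\qquad |y|\le1,\qquad \mathbb E[y\mid x]=\langle w,x\rangle .$$
Client $q$ receives $N$ independent samples from $\mathbb P_q$. An instance is *binary with margin* $\gamma$ if $y=\langle w,x\rangle\in\{-\gamma,\gamma\}$ almost surely.

The risk of a prediction $\hat y$ at a fresh query $x$ is
$$\max_q\ \mathbb E\big[(\hat y-\langle w,x\rangle)^2\big],\qquad x\sim\mathbb P_q,$$
where the expectation includes the samples and all randomization. For two clients, this is within a factor of two of the risk on their equal mixture.

### 2.3 Definitions

**Definition 1 ($b$-Bit Protocol).** All parties see $x$ and a public random seed. The clients write at most $b\ge1$ bits in total on a public board. The query, seed and board determine the next speaker and the final output. Each bit may also depend on the speaker's sample.

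This model includes private randomness and feedback from the server. It also includes training messages, provided they are counted in $b$.

**Definition 2 (Kernel Protocol).** The output is any randomized function of the clients' labels and of $Q$ Gram matrices. The $q$-th matrix is that of the query together with the inputs of client $q$. Communication is unlimited.

For each class of protocols, take the minimax risk in dimension $d$ and then the supremum over $d$. We denote the results by $\mathcal R_Q(N,b)$ and $\mathcal R_Q^{\rm ker}(N)$.

### 2.4 Standard Results

- **Rectangles.** Fix the query and seed of a two-client $b$-bit protocol. There are at most $2^b$ transcripts. The indicator of each is a product of two $\{0,1\}$-valued functions, one of each sample.
- **Efron–Stein decomposition** [20, Ch. 8]. A square-integrable function of independent variables $Z_i$ is an orthogonal sum $g=\sum_Ig_I$. Each $g_I$ depends only on $Z_I$, and $\mathbb E[g\mid Z_{I'}]=\sum_{I\subseteq I'}g_I$.
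- **Markov's polynomial inequality.** A polynomial of degree at most $\ell$, bounded in absolute value by $B$ on an interval of length $T$, has derivative bounded by $2\ell^2B/T$ there.
- **Comparison** [21]. Two parties with public randomness can compare $\ell$-bit integers with error $\epsilon$ using $O(\log(\ell/\epsilon))$ bits.
- **Random projection** [22]. Let $\mathbf\Pi$ have $d$ rows and independent $\mathcal N(0,1/d)$ entries. For $\|w\|,\|x\|\le1$ and $0<\alpha\le1$,
$$\mathbb P\big(|\langle\mathbf\Pi w,\mathbf\Pi x\rangle-\langle w,x\rangle|>\alpha\big)\le4e^{-c\alpha^2d}.$$

## 3 Operator-Theoretic Analysis of Federated Inference

### 3.1 Step 1: A Space Folding Rule with Distribution-Free Risk

Let $L=\lfloor\log N/(8\log(2Q))\rfloor$ and $\lambda=N^{-1/4}$. If $L=0$, the server outputs zero. Otherwise, the seed selects $j$ uniformly from $\{0,\dots,L-1\}$, and we put $k=(2Q)^j$.

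From its own sample, client $q$ forms
$$\hat{\mathbf\Sigma}_q=\frac1N\sum_i x^i(x^i)^T,\qquad \hat\beta_q=\frac1N\sum_i y^ix^i .$$
Let $\mathbf P_q$ project onto those of the $k$ leading eigenvectors of $\hat{\mathbf\Sigma}_q$ whose eigenvalues are at least $\lambda$. With $^+$ denoting the pseudoinverse, define
$$\mathcal T_q(x)=\|x-\mathbf P_qx\|^2,\qquad \hat w_q=\hat{\mathbf\Sigma}_q^{+}\mathbf P_q\hat\beta_q .$$
The client sends $\mathcal T_q(x)$ and the prediction $\langle\hat w_q,x\rangle$ clipped to $[-1,1]$, both rounded down to multiples of $1/L$. The server returns the prediction of a client with the smallest reported $\mathcal T_q(x)$.

**Theorem 1 (Risk of the Space Folding Rule).** This rule is a kernel protocol, uses $O(\log(L+2))$ bits per client, and has risk at most $C\log Q/\log N$ on every instance.

*Proof.* See Appendix A. ∎

### 3.2 Step 2: Optimality among Kernel Protocols

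**Theorem 2 (Minimax Risk of Kernel Protocols).** For $2\le Q\le N$,
$$c\,\frac{\log Q}{\log N}\le\mathcal R_Q^{\rm ker}(N)\le C\,\frac{\log Q}{\log N}.$$

*Proof.* The upper bound is Theorem 1. The lower bound is proved in Appendix B. ∎

**Remark 1 (Scope of Theorem 2).** The theorem covers any combination of local Gaussian process means and variances. It also covers the space folding measures of [1], if ties between eigenvalues are resolved from the Gram matrix. It does not cover clients that hash or sketch their features to compare them. The remaining steps remove this restriction.

### 3.3 Step 3: Hard Instances on a Pruned Tree

Let $Q=2$, and let $K$ be a positive integer. Put
$$m=\lceil\log_2(1000N^2)\rceil,\qquad p=\frac1{1000m},\qquad\sigma=\frac1{m+1}.$$
All increments will have the density
$$\rho(\xi)=\sigma^{-1}\cos^2\!\big(\pi\xi/(2\sigma)\big),\qquad|\xi|\le\sigma .$$
A sum of $m+1$ increments thus has absolute value at most one.

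On the circle $\mathbb T=\mathbb R/6m\mathbb Z$, let $|u|$ be the distance to zero. Define
$$\psi(u)=2^{-\min\{m,\,(|u|-m)_+\}},\qquad I_1=\{|u|\le m/2\},\qquad I_0=\{|u|\ge5m/2\}.$$
Both arcs have length $m$. For $|\eta|\le1$,
$$\frac12\le\frac{\psi(u+\eta)}{\psi(u)}\le2,\qquad
\psi(u+\eta)=\begin{cases}1,&u\in I_1,\\2^{-m},&u\in I_0.\end{cases}\tag{1}$$

Let $\nu$ be the probability density on $\mathbb T$ proportional to $1/\psi$. Let $\bar\psi=\mathbb E\psi(u+\eta)$, where $u\sim\nu$ and $\eta$ is an independent sum of $m+1$ independent increments. Put $J=\lceil K/\bar\psi\rceil\le2^mK$.

The *features* are $1,\dots,J+1$. The *nodes* are the nonempty binary strings of length at most $m$, and the *leaves* form $\Omega=\{0,1\}^m$.

**The random instance.** Make the following choices with independent randomness.

1. Declare each node open with probability $1-p$, and let $G$ be the set of open nodes. Let $\Omega_1$ consist of the leaves all of whose prefixes are open, and let $\Omega_2=\Omega$.
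2. Draw $\xi_{v,a}\sim\rho$ for every node $v$ and feature $a$.
3. Choose an *owner* $s\in\{1,2\}$ and a *planted feature* $a^*$ uniformly.
4. For $a\ne a^*$, draw a common level $u_a^1=u_a^2\sim\nu$. Draw $u_{a^*}^{s}$ uniformly from $I_1$ and $u_{a^*}^{3-s}$ uniformly from $I_0$.

**The distribution $\mathbb P_q$.** Draw $\omega$ uniformly from $\Omega_q$ and fresh noises $\zeta_a\sim\rho$. Then draw independent bits with
$$\mathbb P(z_a=1)=\psi\Big(u_a^q+\sum_{v\preceq\omega}\xi_{v,a}+\zeta_a\Big).\tag{2}$$
If $z$ has at least $4K$ ones, truncate it to $z=0$. If $\Omega_q$ is empty, also take $z=0$. With $\varepsilon_1=1$, $\varepsilon_2=-1$, and the constant coordinate indexed by $0$, set
$$x=\frac{(1,z)}{\sqrt{4K}},\qquad w=\varepsilon_s\frac{2e_{a^*}-e_0}{\sqrt5},\qquad y=\langle w,x\rangle .$$
Every such instance is binary with margin $\gamma=(20K)^{-1/2}$. The query is drawn from $\mathbb P_s$.

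**Remark 2 (Interpretation).** The label is determined by one Boolean feature. With high probability, client 1 sees only positive labels and client 2 only negative labels, whatever the value of $s$. Predicting the label then amounts to identifying the owner.

### 3.4 Step 4: Smoothing Property of the Cross-Client Operator

Fix a leaf $\omega^*$ and a finite set $\mathcal A'$ of features. Let $V'$ be the set of nodes that are not prefixes of $\omega^*$. In this step, the increments $\xi_{v,a}$ with $v\preceq\omega^*$ are constants.

Let $G$ be as above. Independently of $G$ and of one another, draw for $a\in\mathcal A'$
$$u_a\sim\mu_a,\qquad\xi_{v,a}\sim\rho\ \ (v\in V'),\qquad\zeta_{\omega,a}\sim\rho\ \ (\omega\in\Omega),$$
where each $\mu_a$ is a density on $\mathbb T$ with $\sup\mu_a\le4\inf\mu_a$. Define
$$Y_{\omega,a}=u_a+\sum_{v\preceq\omega}\xi_{v,a}+\zeta_{\omega,a}\in\mathbb T,\qquad
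\mathcal V=\big(G,(Y_{\omega,a})_{\omega\in\Omega_1,\,a\in\mathcal A'}\big).$$
The variable $\mathcal V$ will contain everything available to client 1.

For a square-integrable $g(u,\xi)$, take the Efron–Stein decomposition $g=\sum_{I,U}g_{I,U}$ with respect to the variables $u_a$ and the blocks $\xi_v=(\xi_{v,a})_a$. Here $I\subseteq\mathcal A'$ and $U\subseteq V'$. Write $g^{(j)}$ for the sum of the components with $|I|=j$.

**Theorem 3 (Smoothing).** For every integer $k\ge m+1$ there is a positive integer $D\le Ck^2m^4$, depending only on $k$ and $m$, with the following property. If $g^{(j)}=0$ for all $j\le D$, then
$$\|\mathbb E[g\mid\mathcal V]\|_2\le2e^{-pk/2}\|g\|_2 .$$

*Proof.* Put $g_U=\sum_Ig_{I,U}$. The argument has four parts.

**Part 1: Components involving many nodes.** Given $G$, the variable $\mathcal V$ is a function of $u$, $\zeta$ and the blocks $\xi_v$ with $v\in G$. Conditioning on all of these retains exactly the $g_U$ with $U\subseteq G$. Orthogonality gives
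$$\Big\|\mathbb E\Big[\sum_{|U|>k}g_U\,\Big|\,\mathcal V\Big]\Big\|_2^2\le\sum_{|U|>k}(1-p)^{|U|}\|g_U\|_2^2\le e^{-pk}\|g\|_2^2.\tag{3}$$

**Part 2: Grouping the other components.** The set $V'$ is a binary forest with $m$ roots. Let $W(U)$ consist of the nodes of $U$ all of whose ancestors in this forest belong to $U$. Put
$$g_{[W]}=\sum_{|U|\le k,\ W(U)=W}g_U .$$
Each possible $W$ is determined by an exploration from the roots that asks at most $m+2k$ membership questions. Hence there are at most $2^{m+2k}\le8^k$ groups.

Let $\partial W$ consist of the nodes of $V'\setminus W$ that are roots or children of nodes of $W$. If $W(U)=W$, then $U\cap\partial W=\emptyset$. Thus $g_{[W]}$ depends only on the variables
$$X_a=\big(u_a,(\xi_{v,a})_{v\in V'\setminus\partial W}\big),\qquad a\in\mathcal A'.$$

**Part 3: One feature.** Let $Y_a=(Y_{\omega,a})_{\omega\in\Omega}$, and let $\mathsf E_a$ average over $u_a$. Set
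$$r=\lceil12m\sqrt k/\sigma\rceil,\qquad\kappa=1/(32r^2).$$
Appendix C proves that every square-integrable $h(X_a)$ satisfies
$$\|h-\mathbb E[h\mid Y_a]\|_2^2\ge\kappa\|h-\mathsf E_ah\|_2^2.\tag{4}$$
For the operator $\mathsf T_ah=\mathbb E[h\mid Y_a]$, this says
$$0\preceq\mathsf T_a^*\mathsf T_a\preceq(1-\kappa)\mathsf I+\kappa\mathsf E_a.\tag{5}$$

**Part 4: All features.** The pairs $(X_a,Y_a)$ are independent, so conditional expectation given $Y$ is $\bigotimes_a\mathsf T_a$. Tensor products preserve the order of positive operators. The tensor product of the right-hand sides of (5) multiplies components with $|I|=j$ by $(1-\kappa)^j$.

Take $D=4k/\kappa=128kr^2\le Ck^2m^4$. Since $\mathcal V$ is a function of $(G,Y)$, and $G$ is independent of all other variables,
$$\|\mathbb E[g_{[W]}\mid\mathcal V]\|_2\le\|\mathbb E[g_{[W]}\mid Y]\|_2\le(1-\kappa)^{D/2}\|g_{[W]}\|_2\le e^{-2k}\|g_{[W]}\|_2 .$$
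The groups are orthogonal. By Cauchy–Schwarz, their total contribution is at most $8^{k/2}e^{-2k}\|g\|_2\le e^{-pk/2}\|g\|_2$. Combining this with (3) proves the theorem. ∎

### 3.5 Step 5: Lower Bound for Arbitrary Protocols

**Theorem 4 (Communication Needed for One Prediction).** There is an absolute constant $C_0$ such that, if $K\ge C_0b^3\log^6N$, every $b$-bit protocol satisfies
$$\mathbb P(\operatorname{sign}\hat y\ne\operatorname{sign}y)\ge0.45$$
on the random instance of Step 3. Consequently, for every $Q\ge2$,
$$\mathcal R_Q(N,b)\ge\frac{c}{b^3\log^6N}.\tag{6}$$

*Proof.* Write $o=\operatorname{sign}\hat y$. The argument has five parts.

**Part 1: An idealized experiment.** Make three changes.

- The query's leaf $\omega^*$ is uniform on $\Omega$, independently of everything else, and the query is not truncated.
- Client 1 receives only labels $\gamma$, and client 2 only labels $-\gamma$.
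- Client 1 uses the same noise vector $(\zeta_{\omega,a})_a$ for all its training samples with leaf $\omega$.

We couple the two experiments and bound the probability that they differ.

- We have $\mathbb P(\omega^*\notin\Omega_1)\le mp=10^{-3}$.
- It follows that $\mathbb P(|\Omega_1|<2^{m-1})\le2\cdot10^{-3}$. Outside this event, client 1 repeats a leaf with probability at most $N^22^{-m}\le10^{-3}$.
- By (1), the non-owner sees the planted feature with probability at most $N2^{-m}\le10^{-3}$.
- Before truncation, the number of unplanted ones in a point drawn by (2) is binomial with mean $J\bar\psi\in[K,K+1]$. By Chernoff's bound, some point has a count outside $[K/2,3K]$ with probability at most $2(2N+1)e^{-K/8}\le10^{-3}$.

Thus the experiments agree with probability at least $0.99$. In the idealized one, the query has label $\varepsilon_s\gamma$.

Let $\mathcal A$ be the set of features present in the query, and put $M=|\mathcal A|$. With probability at least $0.999$, we have $K/2\le M<4K$. Condition on such a set $\mathcal A$, on $\omega^*$ and on the seed. It suffices to prove
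$$|\mathbb E[o\,\varepsilon_s]|\le0.05,\tag{7}$$
because $0.999\cdot0.475-0.01>0.45$.

**Part 2: Decoupling additional features.** Under this conditioning, $(s,a^*)$ is uniform on $\{1,2\}\times\mathcal A$. Given $(s,a^*)$, the variables of different features remain independent. Those of features outside $\mathcal A$ have a law that does not depend on $(s,a^*)$.

Let $\theta_a\in\mathbb R^{m+1}$ list the increments of feature $a$ along $\omega^*$ and its noise in the query. Write $\rho(\theta)$ for the product density and $\eta(\theta)$ for the sum of the entries. For an unplanted $a\in\mathcal A$, Bayes' rule shows that $(\theta_a,u_a^1)$ has density
$$\frac{\rho(\theta)}{Z}\,\frac{\psi(u+\eta(\theta))}{\psi(u)},\qquad3m\le Z\le12m.\tag{8}$$
All other increments and noises of features in $\mathcal A$ keep their original independent laws. By (1), the conditional density $\mu_\theta$ of $u$ satisfies $\mu_\theta\ge1/(24m)$ and $\sup\mu_\theta\le4\inf\mu_\theta$.

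Consider the following laws of $(\theta,u^1,u^2)$.

- Under the *coupled* law, $(\theta,u^1)$ has density (8) and $u^2=u^1$.
- Under the *decoupled* law $P^\times$, $(\theta,u^1)$ has density (8) and $u^2$ is a conditionally independent draw from $\mu_\theta$.
- The law $P^s$ is that of the planted feature when the owner is $s$.

The density of $P^\times$ is at least $\rho(\theta)/(24m)^2$. The laws $P^1,P^2$ have disjoint supports, on which their density is $\rho(\theta)/m^2$. Therefore
$$\chi=\frac{dP^1-dP^2}{2\,dP^\times}$$
satisfies $|\chi|\le288$, and under $P^\times$
$$\mathbb E\chi=0,\qquad\mathbb E|\chi|=1,\qquad\mathbb E\chi^2\le288.\tag{9}$$

For $S\subseteq\mathcal A$, let $\mathbb E_S$ refer to the idealized experiment in which the features of $S$ are decoupled and those of $\mathcal A\setminus S$ are coupled. The query and training labels stay fixed. Put $\chi_a=\chi(\theta_a,u_a^1,u_a^2)$.

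For $t\ge0$, let $S$ contain each element of $\mathcal A$ independently with probability $\delta=1-e^{-t}$. Define
$$H(t)=\frac1M\sum_{a\in\mathcal A}\mathbb E\big[\mathbb E_{S\cup\{a\}}[o\,\chi_a]\big].$$
By the definition of $\chi$, we have $H(0)=\mathbb E[o\,\varepsilon_s]$. By (9), $|H(t)|\le1$. For $t>0$, the independence and zero means of the $\chi_a$, $a\in S$, give
$$|H(t)|=\frac1{\delta M}\Big|\mathbb E\,\mathbb E_S\Big[o\sum_{a\in S}\chi_a\Big]\Big|\le\sqrt{\frac{288}{\delta M}}.\tag{10}$$

**Part 3: A short expansion of $H$.** Generate each training bit in (2) by comparing its probability with an independent uniform variable. Generate each leaf of client 1 from $G$ and another independent uniform variable.

Fix $a\in\mathcal A$ and put $\mathcal A'=\mathcal A\setminus\{a\}$. Condition on:

- these uniform variables;
- the leaves and noises of client 2;
- all vectors $\theta$;
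- all levels, increments and noises of features outside $\mathcal A'$.

The law of these variables does not depend on $S$ or $t$, and they determine $\chi_a$.

What remains is the setting of Step 4, with $u=u^1$. The sample of client 1 is a function of $\mathcal V$, and that of client 2 is a function of $(u^2,\xi)$. The vector $u^2$ arises from $u$ by resampling each coordinate independently with probability $1-e^{-t}$. Averaging over this resampling multiplies $g^{(j)}$ by $e^{-jt}$. By the rectangle property, the conditional expectation of $o$ is therefore
$$\sum_\tau o_\tau\sum_{j\ge0}e^{-jt}\,\mathbb E\big[f_\tau(\mathcal V)\,g_\tau^{(j)}(u,\xi)\big].\tag{11}$$
Here $\tau$ ranges over at most $2^b$ transcripts, $o_\tau=\pm1$, and $f_\tau,g_\tau$ take values in $\{0,1\}$.

For each $\tau$, a suitable choice of signs and orthogonality give
$$\sum_j\big|\mathbb E[f_\tau g_\tau^{(j)}]\big|=\mathbb E\Big[f_\tau\sum_j\pm g_\tau^{(j)}\Big]\le1 .$$
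Apply Theorem 3 to $\sum_{j>D}e^{-jt}g_\tau^{(j)}$ with $k=2000m(b+6)$, so that $D\le Cb^2m^6$. The terms of (11) with $j>D$ contribute at most $2^{b+1}e^{-b-6}\le0.01$ in absolute value.

Now multiply by $\chi_a$, average over the conditioning using $\mathbb E|\chi_a|=1$, and average over $a$. We obtain $F(t)=\sum_{j=0}^Dc_je^{-jt}$ such that
$$\sum_j|c_j|\le2^b,\qquad|H(t)-F(t)|\le0.01\quad(t\ge0).\tag{12}$$

**Part 4: Slow variation.** Let $\tilde F$ be the Taylor polynomial of $F$ at zero of degree $12b-1$. On $[0,b/D]$,
$$|F-\tilde F|\le2^b\frac{b^{12b}}{(12b)!}\le2^b(e/12)^{12b}\le2^{-23}.$$
Hence $|\tilde F|\le2$ on this interval, and Markov's inequality gives $|\tilde F'|\le576\,bD$. At $t_0=1/(57600\,bD)$, (12) then yields
$$|H(0)|\le|H(t_0)|+0.031.\tag{13}$$

**Part 5: Conclusion.** At $t_0$ we have $\delta M\ge t_0K/4$. Since $bD\le Cb^3m^6$ and $m\le C\log N$, a sufficiently large $C_0$ makes the right-hand side of (10) at most $0.01$. Then (13) proves (7).

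A sign error costs at least $\gamma^2=1/(20K)$ in squared loss. Take $K=\lceil C_0b^3\log^6N\rceil$. Averaging over the random instance gives (6) for two clients. Any additional clients can be given the point mass at $(0,0)$. ∎

### 3.6 Step 6: Minimax Risk and Consequences for Scalar Summaries

**Theorem 5 (Exchange Rate between Data and Communication).** For $b\ge2$,
$$\frac c{b^3\log^6N}\le\mathcal R_2(N,b)\le C\Big(\sqrt{\frac{\log b}b}+\frac1{\sqrt N}\Big),\tag{14}$$
and the upper bound is achieved with messages that do not depend on the query. For $C\log\log(3N)\le b\le N$,
$$c\,(b\log N)^{-6}\le\mathcal R_2(N,b)\le C\,(b\log N)^{-1/4}.\tag{15}$$

*Proof.* The lower bounds follow from (6). Appendix D proves the upper bound in (14). In the stated range, it combines with Theorem 1 to give risk at most $C\min\{1/\log N,\ b^{-1/3}\}$. The geometric mean with weights $1/4$ and $3/4$ gives (15). ∎

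Exact real arithmetic in the aggregation does not rescue the minimum rule.

**Proposition 1 (Exact Comparisons).** Suppose that a two-client protocol has at most $r\ge1$ steps. Each step writes a bit or announces the outcome of an exact comparison between two real numbers, one computed by each client. Then there is a binary instance with
$$\gamma^2\ge\frac c{r^3\log^9(rN)}$$
on which the protocol misclassifies one client's queries with probability at least $0.44$.

The obstruction also persists when the dimension is far smaller than $N$.

**Proposition 2 (Low Dimension).** Let $d\ge Cb^3\log^7N$. For every two-client $b$-bit protocol, there are distributions on the unit ball of $\mathbb R^d$, labelled by one halfspace with margin at least $c\sqrt{\log N/d}$, on which it misclassifies one client's queries with probability at least $0.44$.

Both propositions are proved in Appendix E.

**Remark 3 (Comparison with the Existing Error Bounds).** With two clients and two classes, minimum aggregation needs $r=O(1)$ steps. Whatever local scores are used, its error is at least $0.44$ on some instance with margin $\Omega(\log^{-9/2}N)$. A perceptron with access to the pooled data achieves error $O(\log^9N/N)$ on that instance.

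The distribution-free rates stated in [1] depend on two steps that fail in general. Its Theorem 2 uses $(J^*)^{-1}J^*f=f$, although its operator $J^*$ has rank one. Its Appendix L treats a maximizing feature map as independent of the Rademacher signs on which it depends. Proposition 1 shows that no other choice of local scores restores those rates. Theorem 1 provides a valid guarantee for the architecture.

### 3.7 Summary

Requirements R1, R3 and R4 are compatible with uniform consistency, but not with R2. For two clients to reach risk $\epsilon$, either $b$ or $\log N$ must be polynomial in $1/\epsilon$.

## 4 Conclusion

With exponentially many local samples, two short scalars per client suffice for accurate prediction in any RKHS with a bounded kernel. With polynomially many samples, one prediction requires polynomially many bits in the worst case, and polynomially many bits already suffice to learn the whole predictor. This holds for every encoding, aggregation rule and number of rounds.

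For kernel protocols the rate is determined up to constants. For arbitrary protocols it is determined up to the exponents in (14) and (15), whose optimal values remain open.

## Appendix A. Proof of Theorem 1

Principal components and the associated regression can be computed from the Gram matrix and labels, so the rule is a kernel protocol. The bit count is immediate. If $L=0$, the risk bound is trivial. Assume $L\ge1$, so that $2Qk\le N^{1/8}$.

Let $x\sim\mathbb P_q$, and let $\hat q$ be the selected client. Let $\mathbf P$ project onto the span of $w$ and the ranges of all the $\mathbf P_{q'}$. It is independent of $x$ and has rank at most $2Qk$. For every $q'$,
$$\mathcal T_{q'}(x)=\|x-\mathbf Px\|^2+\|(\mathbf P-\mathbf P_{q'})x\|^2 .$$
Since $\mathbf Pw=w$ and $\mathcal T_{\hat q}(x)\le\mathcal T_q(x)+1/L$,
$$\langle w-\mathbf P_{\hat q}w,x\rangle^2\le\|(\mathbf P-\mathbf P_{\hat q})x\|^2\le\|(\mathbf P-\mathbf P_q)x\|^2+1/L.\tag{16}$$

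Let $\mathbf\Sigma_q=\mathbb E[xx^T]$, and let $\hat\lambda_i$ be the eigenvalues of $\hat{\mathbf\Sigma}_q$ in decreasing order, padded with zeros. We have
$$\operatorname{tr}(\hat{\mathbf\Sigma}_q\mathbf P)\le\sum_{i\le2Qk}\hat\lambda_i,\qquad\operatorname{tr}(\hat{\mathbf\Sigma}_q\mathbf P_q)\ge\sum_{i\le k}\hat\lambda_i-k\lambda .$$
Therefore
$$\mathbb E_x\|(\mathbf P-\mathbf P_q)x\|^2\le\sum_{k<i\le2Qk}\hat\lambda_i+k\lambda+\sqrt{2Qk}\,\|\mathbf\Sigma_q-\hat{\mathbf\Sigma}_q\|_F .$$
The index ranges for the $L$ choices of $k$ are disjoint, and $\sum_i\hat\lambda_i\le1$. The first term thus has expectation at most $1/L$. Also, $\mathbb E\|\mathbf\Sigma_q-\hat{\mathbf\Sigma}_q\|_F\le N^{-1/2}$. Hence (16) has expectation at most $2/L+2N^{-1/8}$.

Finally, $\hat\beta_{q'}-\hat{\mathbf\Sigma}_{q'}w$ is an average of $N$ independent centered vectors, each with second moment at most one. It follows that
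$$\mathbb E\|\hat w_{\hat q}-\mathbf P_{\hat q}w\|^2\le\lambda^{-2}\sum_{q'}\mathbb E\|\hat\beta_{q'}-\hat{\mathbf\Sigma}_{q'}w\|^2\le\frac Q{N\lambda^2}\le N^{-3/8}.$$
Clipping does not increase the error, and rounding changes the prediction by at most $1/L$. The risk is $O(1/L+N^{-1/8})=O(\log Q/\log N)$. ∎

## Appendix B. Proof of the Lower Bound in Theorem 2

Put
$$A=\max\{2,Q-1\},\qquad L=1+\lceil\log(16N)/\log A\rceil,\qquad\beta=(3+2L)^{-1/2}.$$
Take orthonormal vectors $e_+,e_-,e_0$ and $e_v$, where $v$ ranges over nonempty strings of length at most $L+1$ on $\{1,\dots,A\}$. Draw independent uniform signs $s_0,\dots,s_{Q-1}$, and set $w=(e_+-e_-+s_0e_0)/\sqrt3$.

Assign the roles $0,\dots,Q-1$ to the clients by a uniform permutation. To sample an input, draw a uniform string $\omega$ of length $L$ and set
$$x=\begin{cases}\beta\big(e_++e_-+e_0+\sqrt2\sum_{v\preceq\omega}e_v\big)&\text{in role }0,\\[2pt]
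\beta\big(e_{s_j}+\sqrt2\sum_{v\preceq j\omega}e_v\big)&\text{in role }j\ge1.\end{cases}$$
These are unit vectors, and role $j$ has the constant label $\langle w,x\rangle=s_j\beta/\sqrt3$. Within every role, two inputs have inner product $\beta^2(3+2\ell)$, where $\ell$ is the length of the longest common prefix of their strings $\omega$.

Draw the query from role 0 and write its string as $j\omega'$. With probability at least $1/2$, its first letter $j$ is an existing role. Condition on such a $j$. For inputs of roles other than $0$ and $j$, the inner product with the query is always $\beta^2$. For role $j$, it is $\beta^2(3+2\ell)$, with $\ell$ computed using $\omega'$.

In the Gram matrix of role $j$, replace $\omega'$ by $\omega'$ followed by a fresh uniform letter. This changes the matrix with probability at most $NA^{-(L-1)}\le1/16$.

After the replacement, roles $0$ and $j$ each have the Gram matrix of $N$ independent uniform strings and one further string. By symmetry, its law does not depend on that further string. The two matrices, together with their labels, are therefore independent and identically distributed, and independent of those of the other roles.

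Even if the server is told which two clients hold these roles, each is equally likely to hold role 0. Their labels differ with probability $1/2$, and in that case the server errs with probability $1/2$. The overall probability of a sign error is thus at least $1/8-1/16$. The risk is at least $\beta^2/48\ge c\log Q/\log N$. ∎

## Appendix C. Proof of Inequality (4)

Suppress the index $a$. Let $\upsilon$ be the vector consisting of the $\xi_v$ with $v\in\partial W$ and the $\zeta_\omega$ with $\omega\in(W\cap\Omega)\cup\{\omega^*\}$. It has at most $m+1+|W|\le2k$ entries, and $h$ depends on none of them.

Every sum $Y_\omega$ contains exactly one entry of $\upsilon$. This entry is the increment at the first prefix of $\omega$ in $V'\setminus W$, or $\zeta_\omega$ if there is no such prefix. Consequently, the substitution
$$(u,\upsilon)\mapsto(u+\alpha,\ \upsilon-\alpha\mathbf 1)\tag{17}$$
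leaves $Y$ unchanged.

Let $\varrho$ be the density of $\upsilon$, and put $\varrho_\alpha(\upsilon)=\varrho(\upsilon-\alpha\mathbf1)$. The function $\sqrt\rho$ is absolutely continuous on $\mathbb R$, with $\|(\sqrt\rho)'\|_2^2=\pi^2/(4\sigma^2)$. Hence
$$\int\sqrt{\rho(\xi)\rho(\xi-\alpha)}\,d\xi\ge1-\frac{\pi^2\alpha^2}{8\sigma^2}.$$
For $|\alpha|\le\sigma/(4\sqrt k)$, Cauchy–Schwarz then gives
$$\int\min\{\varrho,\varrho_\alpha\}\ge\frac12\Big(\int\sqrt{\varrho\varrho_\alpha}\Big)^2\ge\frac12\Big(1-\frac{\pi^2}{64}\Big)^2\ge\frac14.\tag{18}$$

Let $\phi(Y)=\mathbb E[h\mid Y]$. Let $\tilde{\mathbb E}$ denote expectation when $u$ is instead uniform on $\mathbb T$, and put $\mathcal E=\tilde{\mathbb E}(h-\phi(Y))^2$. We display only the argument $u$ of $h$.

By (17), $\mathcal E$ is also the integral of $(h(u+\alpha)-\phi(Y))^2$ with $\varrho_\alpha$ in place of $\varrho$. Add the two expressions for $\mathcal E$ and bound both densities below by their minimum. Using (18) and $(A-\phi)^2+(B-\phi)^2\ge(A-B)^2/2$, we obtain
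$$\tilde{\mathbb E}(h(u+\alpha)-h(u))^2\le16\,\mathcal E\qquad\text{for }|\alpha|\le\sigma/(4\sqrt k).$$

Every rotation of $\mathbb T$ is a composition of $r$ such shifts. By the triangle inequality in $L^2$, the left-hand side is at most $16r^2\mathcal E$ for every $\alpha\in\mathbb T$. Averaging over uniform $\alpha$ yields
$$\tilde{\mathbb E}(h-\bar h)^2\le8r^2\mathcal E,$$
where $\bar h$ is the uniform average of $h$ over $u$.

Finally, $\mathsf E_ah$ is the best approximation of $h$ under the original law by a function not depending on $u$. Since $\sup\mu_a\le4\inf\mu_a$,
$$\mathbb E(h-\mathsf E_ah)^2\le\mathbb E(h-\bar h)^2\le32r^2\,\mathbb E(h-\phi(Y))^2 .$$
This is (4). ∎

## Appendix D. Proof of the Upper Bound in (14)

Let $\ell\ge2$, and let the seed specify $\mathbf\Pi\in\mathbb R^{\ell\times d}$ with independent $\mathcal N(0,1/\ell)$ entries. Each client sends its sample averages of $(\mathbf\Pi x)(\mathbf\Pi x)^T$ and $y\,\mathbf\Pi x$. Entries are clipped to $[-\ell,\ell]$ and rounded to multiples of $\ell^{-2}$, which takes $O(\ell^2\log\ell)$ bits.

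Let $\hat{\mathbf B},\hat\beta$ be the sums of these messages, and let $\mathbf B,\beta$ be the corresponding sums of population moments given $\mathbf\Pi$. The server chooses $\hat v$ minimizing $v^T\hat{\mathbf B}v-2v^T\hat\beta$ over $\|v\|\le2$. It predicts $\langle\hat v,\mathbf\Pi x\rangle$, clipped to $[-1,1]$.

The population loss is
$$\mathcal L(v)=\sum_{q=1}^2\mathbb E_{x\sim\mathbb P_q}\big(\langle v,\mathbf\Pi x\rangle-\langle w,x\rangle\big)^2=v^T\mathbf Bv-2v^T\beta+\text{const}.$$
Each client's sample average of $\|\mathbf\Pi x\|^2$ has mean at most one, and no entry is clipped unless this average exceeds $\ell$. Also, $\operatorname{Var}\|\mathbf\Pi w\|^2\le2/\ell$. Thus, except with probability $O(1/\ell)$, no entry is clipped and $\|\mathbf\Pi w\|\le2$. In that case,
$$\mathcal L(\hat v)\le\mathcal L(\mathbf\Pi w)+8\big(\|\hat{\mathbf B}-\mathbf B\|_F+\|\hat\beta-\beta\|\big).$$

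Gaussian moments give $\mathbb E\mathcal L(\mathbf\Pi w)\le4/\ell$ and $\mathbb E\|\mathbf\Pi x\|^4\le3$. In the last term, sampling therefore contributes $O(N^{-1/2})$ in expectation, and rounding contributes $O(1/\ell)$. On the exceptional event the squared error is at most four. Choosing $\ell\asymp\sqrt{b/\log b}$ proves the claim, which is trivial for bounded $b$. ∎

## Appendix E. Proofs of Propositions 1 and 2

**Proposition 1.** Use the instances of Step 3 with $K=\lceil C_1r^3\log^9(rN)\rceil$. Each client has at most $2^{N(J+2)}$ possible labelled samples. Once the query, seed and earlier outcomes are fixed, the numbers in the next comparison therefore belong to a known set of size at most $2^{N(J+2)+1}$.

Replace these numbers by their ranks in that set, and simulate the comparison with error at most $1/(100r)$ using [21]. Since $J\le2^mK$, the entire simulation uses $b=O(r\log(rNK))$ bits and fails with probability at most $0.01$. For sufficiently large $C_1$, we have $K\ge C_0b^3\log^6N$, and Theorem 4 applies. ∎

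**Proposition 2.** Use Step 3 with $K=\lfloor d/(C_1\log N)\rfloor$. Independently draw a Gaussian projection $\mathbf\Pi$ to $\mathbb R^d$. Call an input $x$ *good* if
$$\|\mathbf\Pi w\|\le2,\qquad\|\mathbf\Pi x\|\le2,\qquad|\langle\mathbf\Pi w,\mathbf\Pi x\rangle-\langle w,x\rangle|\le\gamma/2 .$$
For sufficiently large $C_1$, all $2N+1$ sampled inputs are good with probability at least $0.99$.

Put $w'=\mathbf\Pi w/\|\mathbf\Pi w\|$. Map good inputs to $\mathbf\Pi x/2$ and all others to $\operatorname{sign}(y)w'$, with label $\operatorname{sign}(y)$ in both cases. The resulting distributions lie in the unit ball and are separated by $w'$ with margin at least $\gamma/8\ge c\sqrt{\log N/d}$.

Any $b$-bit protocol in $\mathbb R^d$ gives one for Step 3: put $\mathbf\Pi$ in the public seed and replace each input by $\mathbf\Pi x/2$, or by zero if this leaves the ball. The two experiments agree whenever all inputs are good. The assumption on $d$ ensures $K\ge C_0b^3\log^6N$, so Theorem 4 gives error at least $0.45-0.01$. ∎
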